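# Direct Weight Optimization with the Exact Min-Max Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct weight optimization estimates a predictor function at a point by the linear combination of outputs with the smallest worst-case mean square error. For functions with Lipschitz gradient, its finite bandwidth was established after replacing this error by an upper bound. This paper treats the error itself, in any dimension.

For a finite, locally exciting data record, the exact optimal weights are shown to decay exponentially, on the scale of the data spacing, outside a multiple of the natural bandwidth. Exact zeros can fail to occur, and the exponent is optimal up to a logarithm. For long records the weights converge to a compactly supported kernel, also at boundary points.

Using the upper bound increases the asymptotic worst-case error by a factor that tends to 4 with the dimension.

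## 1 Introduction

Many methods for non-linear system identification use a weighted sum of the outputs observed near a target point. In *Direct Weight Optimization* (DWO), Roll, Nazin and Ljung (2004) choose the weights by a min-max criterion. For functions with Lipschitz gradient they minimize an upper bound on this criterion. Their Theorem 1 shows that the weights follow paraboloid segments and vanish outside a finite bandwidth. Their Theorem 2 gives convergence to the Epanechnikov kernel for equally spaced scalar regressors and an interior target.

Here we establish both properties, in the form in which they remain true, for the min-max criterion itself:

- Outside a bandwidth, the exact weights are exponentially small, and so is the cost of discarding the data there (Theorem 1).
- "Exponentially small" cannot be replaced by "zero", although it can for equally spaced scalar data (Theorem 2).
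- The weights converge to a compactly supported kernel in every dimension, for irregular designs and at boundary points (Theorem 3).
- The loss from using the upper bound approaches a factor 4 in high dimension (Theorem 4).

The upper bound is the exact criterion for a larger class, in which the Taylor remainder is restricted only at the target. Finite-sample weights for such classes are known in closed form (Sacks and Ylvisaker, 1978; Armstrong and Kolesár, 2018). For Lipschitz gradients, the optimal kernel in the *scalar white noise* model is described by Zhao (1997) and Leonov (1997), and at a boundary by Gao (2018). Imbens and Wager (2019) compute finite-sample weights numerically, also in several dimensions, without a bandwidth theorem. Rohde (2011, Section 3.1) states as open whether the multivariate optimal kernel has compact support for smoothness above one. Theorem 5 answers this question for every such smoothness.

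Section 2 states the problem, and Section 3 develops the main tool, a weighted bias inequality. The theorems are proved in Section 4 and illustrated in Section 5.

## 2 The Problem Formulation

### 2.1 The criterion and its upper bound

Let
$$y(t)=f_0(\varphi(t))+e(t),\qquad \varphi(t)\in\mathbb R^n,\quad t=1,\dots,N,$$
where the $e(t)$ are i.i.d., independent of the regressors, with mean zero and variance $\sigma^2>0$. Mean square errors (MSE) are conditional on the regressors. For a target $\varphi^*$ and a positive definite matrix $Q$, put $x_t=Q^{1/2}(\varphi(t)-\varphi^*)$. The class $\mathcal F_2(Q)$ of Roll et al. (2004) then becomes
$$\mathcal F=\{f\in C^1(\mathbb R^n):\ |\nabla f(x)-\nabla f(y)|\le|x-y|\ \text{ for all }x,y\}.$$
Let $\mathcal F_0$ be the subclass with $f(0)=0$ and $\nabla f(0)=0$. A useful member of $\mathcal F$ is
$$\gamma_0(x)=\begin{cases}1-|x|^2/2,&|x|\le1,\\ (2-|x|)_+^2/2,&|x|>1.\end{cases}\tag{1}$$

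The estimate $\sum w_ty(t)$ has finite worst-case MSE precisely on
$$\mathcal W=\Big\{w:\ \sum w_t=1,\ \sum w_tx_t=0\Big\}.$$
An added constant does not help, since $\mathcal F=-\mathcal F$. On $\mathcal W$ the worst-case MSE is
$$W(w)=B(w)^2+\sigma^2|w|^2,\qquad B(w)=\sup_{f\in\mathcal F}\Big(f(0)-\sum w_tf(x_t)\Big),\tag{2}$$
and the supremum may be restricted to $\mathcal F_0$. Roll et al. (2004) minimize instead
$$\overline W(w)=\Big(\tfrac12\sum|w_t||x_t|^2\Big)^2+\sigma^2|w|^2\ \ge\ W(w).\tag{3}$$
Let $w^*$ and $\bar w$ be the unique minimizers of (2) and (3) on $\mathcal W$, and put $W_*=W(w^*)$, $B_*=B(w^*)$.

*Rescaling by $h$* means replacing $x_t,\sigma,f$ by $x_t/h,\ \sigma/h^2,\ f(h\,\cdot)/h^2$. It preserves $w^*$ and $\bar w$, and divides both criteria by $h^4$. We write $D(x,r)$ for a closed ball, $X=\{0,x_1,\dots,x_N\}$, and
$$\langle u\rangle=\sigma^{-2}\sum_t u(x_t).$$
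We fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals 1 for $|x|\le1/2$ and 0 for $|x|\ge1$. Positive constants $c,C$ may change from line to line.

### 2.2 What is required of the data?

Let $\rho>0$, $0<\kappa\le1$, and
$$h=(\sigma^2/\rho)^{1/(n+4)},\qquad 0<\delta\le\kappa h/2.\tag{4}$$
The record is *locally exciting* if, for all $x\in X$, $r\in[\delta,h]$, $a\in\mathbb R$ and $b\in\mathbb R^n$,
$$\#\{t:\ x_t\in D(x,r),\ |a+b^T(x_t-x)|\ge\kappa(|a|+r|b|)\}\ \ge\ \rho r^n.\tag{5}$$
Thus $\rho$ bounds the density of the data from below, and $\delta$ is their spacing. Clusters and repeated regressors are allowed. The condition follows from a simple count.

**Lemma 1.** *Let $\Omega\supset X$ be compact and convex, have diameter $d\ge h$, and contain a ball of radius $4\kappa d$. If every ball in $\Omega$ of radius $\kappa r$, $r\in[\delta,h]$, contains at least $\rho r^n$ regressors, then (5) holds.*

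*Proof.* Shrinking $\Omega$ towards $x$ gives a ball $D(z,4\kappa r)\subset\Omega\cap D(x,r)$. Put $P(y)=a+b^T(y-x)$, with the sign chosen so that $P(z)\ge0$. On $D(z+3\kappa rb/|b|,\kappa r)$ we have
$$P\ge P(z)+2\kappa r|b|\ge\kappa(|a|+r|b|),$$
since $|a|\le P(z)+r|b|$. If $b=0$, use $D(z,\kappa r)$. □

Local excitation lets us repair small violations of the constraints in $\mathcal W$.

**Lemma 2.** *Assume (5) with $h=1$. Let $T$ be a linear functional on affine functions with $|T(a+b^Tx)|\le\zeta(|a|+|b|)$. Then there are weights $v_t$, zero for $|x_t|>1$, such that*
$$\sum v_tP(x_t)=T(P)\ \text{ for all affine }P,\qquad \sum|v_t|\le\zeta/\kappa,\qquad \sigma|v|\le\zeta/\kappa.$$
*In particular, $\mathcal W\ne\emptyset$.*

*Proof.* Consider the $v$ with this support that satisfy $\sum|v_t|\le\zeta/\kappa$ and $\max|v_t|\le\zeta/(\kappa\rho)$. They represent a compact convex set of functionals. Given $P=a+b^Tx$, put $v_t=\zeta\operatorname{sgn}P(x_t)/(\kappa m)$ on the $m\ge\rho$ indices counted in (5) for $x=0$, $r=1$, and zero elsewhere. Then $\sum v_tP(x_t)\ge T(P)$. By the separation theorem, the set contains $T$. Finally $\sigma^2=\rho$, so $\sigma^2|v|^2\le(\zeta/\kappa)^2$. □

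## 3 Functions with Local Smoothness

### 3.1 A least favourable function

The next lemma is a case of the standard duality for minimax linear estimation (Ibragimov and Khas'minskii, 1985; Donoho, 1994).

**Lemma 3.** *Let $\mathcal W\neq\emptyset$. If $B_*=0$, then $w_t^*$ is an affine function of $x_t$. If $B_*>0$, some $g\in\mathcal F$ attains the supremum in (2) for $w^*$ and satisfies*
$$\sigma^2w_t^*=B_*g(x_t),\qquad g(0)=B_*(1+\langle g^2\rangle),\tag{6}$$
$$W_*=J(g)=\max_{f\in\mathcal F}J(f),\qquad\text{where } J(f)=\frac{f(0)^2}{1+\langle f^2\rangle}.\tag{7}$$

*Proof.* On $\mathcal W$, $B$ is the support function of the compact convex set $\{(-f(x_t))_t:f\in\mathcal F_0\}$. The optimality condition therefore reads $\sigma^2w_t^*=B_*f(x_t)+P(x_t)$, where $f$ attains the supremum and $P$ is affine. For $B_*>0$, take $g=f+P/B_*$. This gives (6) and $W_*=B_*^2(1+\langle g^2\rangle)=J(g)$. For any $f\in\mathcal F$ we have $|f(0)|\le B_*+\sigma|w^*|\langle f^2\rangle^{1/2}$, so $J(f)\le W_*$ by Cauchy–Schwarz. □

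Away from the data, $g$ is not unique. We select it using the extension theorem of Wells (1973), in the form given by Azagra et al. (2018, Proposition 3.2 and Theorem 3.4): *values $a(x)$ and gradients $b(x)$ on a set $E\subset\mathbb R^n$ are those of a function in $\mathcal F$ if and only if, for all $x,y\in E$,*
$$\big|a(x)-a(y)-\tfrac12(b(x)+b(y))^T(x-y)\big|+\tfrac14|b(x)-b(y)|^2\le\tfrac14|x-y|^2.\tag{8}$$
Define the local length
$$\ell_f(x)=\max\{|f(x)|^{1/2},|\nabla f(x)|\}.$$

**Lemma 4.** *For $f\in\mathcal F$ and $E\subset\mathbb R^n$ there is $\tilde f\in\mathcal F$, with the same values and gradients on $E$, such that whenever $\ell_{\tilde f}(z)>0$, some $y\in E$ satisfies*
$$|z-y|<4\ell_f(y),\qquad \ell_{\tilde f}(z)\le5\ell_f(y).$$

*Proof.* Prescribe value and gradient zero at every $z$ with $|z-y|\ge4\ell_f(y)$ for all $y\in E$. This agrees with $f$ if $z\in E$. For such a pair $z,y$, write $d=|z-y|$ and $\ell=\ell_f(y)$. The left side of (8) is at most $5\ell^2/4+\ell d/2\le d^2/4$, so an extension $\tilde f$ exists. Every other $z$ has $|z-y|<4\ell_f(y)$ for some $y\in E$. Taylor's formula then gives $|\nabla\tilde f(z)|\le5\ell_f(y)$ and $|\tilde f(z)|\le13\ell_f(y)^2$. □

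From now on $g$ is modified in this way with $E=X$, so that it has compact support, and $\ell=\ell_g$.

### 3.2 A weighted bias inequality

For $B_*>0$, define the normalized bias
$$\Lambda(u)=\frac{u(0)-\sum w_t^*u(x_t)}{B_*}=\frac{u(0)}{B_*}-\langle ug\rangle.$$
Then $|\Lambda|\le1$ on $\mathcal F$, and $\Lambda(g)=1$.

Cutting off $g$ may violate the Hessian constraint. We instead shrink it everywhere, by a relative amount that grows exponentially with the distance. Exponential multipliers are borrowed from the decay estimates of Agmon (1982).

**Proposition 1.** *Let $s\ge0$ and $\lambda>0$, and suppose that $\ell(x)\le\lambda$ for $|x|\ge s$. Put*
$$\psi(x)=\cosh\frac{(|x|-s)_+}{5\lambda}.$$
*Then every $u$ with Lipschitz gradient and $\|\nabla^2u\|\le\psi/2$ almost everywhere satisfies*
$$\langle(\psi-1)g^2\rangle+|\Lambda(u)|\le1.\tag{9}$$

*Remark 1.* Local excitation is not needed here.

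*Proof.* With $k=1/(5\lambda)$ we have $|\nabla\psi|\le k\psi$ and $\|\nabla^2\psi\|\le k^2\psi$. For the tangential eigenvalues this follows from $\sinh v\le v\cosh v$. Both derivatives vanish for $|x|<s$. Hence, almost everywhere,
$$\|\nabla^2(\psi g)-\psi\nabla^2g\|\le(2k\lambda+k^2\lambda^2)\psi\le\psi/2.$$
Let $f_\varepsilon=g-\varepsilon\psi g\pm\varepsilon u$, with $\varepsilon>0$ small. On the compact support of $g$,
$$\|\nabla^2f_\varepsilon\|\le(1-\varepsilon\psi)+\varepsilon\psi/2+\varepsilon\psi/2=1.$$
Elsewhere $\|\nabla^2f_\varepsilon\|=\varepsilon\|\nabla^2u\|\le1$. Thus $f_\varepsilon\in\mathcal F$ and $\Lambda(f_\varepsilon)\le1$. Since $\psi(0)=1$, this says that $\pm\Lambda(u)\le\Lambda(\psi g)=1-\langle(\psi-1)g^2\rangle$. □

## 4 Properties of the Solutions

### 4.1 Finite Bandwidth

The main result holds for each finite record.

**Theorem 1.** *Assume (4) and (5). There are $c,C>0$, depending only on $n$ and $\kappa$, such that*
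$$W_*\le Ch^4,\qquad \max_t|w_t^*|\le\frac C{\rho h^n},\tag{10}$$
*and, for every $R\ge Ch$,*
$$\sigma^2\sum_{|x_t|\ge R}(w_t^*)^2\le e^{-cR/\delta}B_*^2,\tag{11}$$
$$\min\{W(w):\ w\in\mathcal W,\ w_t=0\text{ for }|x_t|\ge R\}\le\big(1+e^{-cR/\delta}\big)W_*.\tag{12}$$

*Remark 2.* The decay length is the data spacing $\delta$, which is typically much smaller than the bandwidth $h$. The number of remote observations does not enter.

*Proof.* Rescale so that $h=1$ and $\sigma^2=\rho$.

*Step 1: $\ell$ is bounded.* By (5) with $x=0$, $r=1$, $a=0$ and $|b|=1$, there is a regressor $x'$ with $\kappa\le|x'|\le1$. For $x\in X$ with $|x|\ge\kappa$, put $\chi_x=\chi((\cdot-x)/\kappa)$. Note that $\chi_x(0)=0$.

Suppose $B_*=0$. Then $w_t^*=P(x_t)$ with $P$ affine, and the bias at $\chi_{x'}P$ is zero. So $P$ vanishes at all regressors in $D(x',\kappa/2)$. By (5), $P=0$, contradicting $\sum w_t^*=1$. Hence $B_*>0$.

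For $x\in X$ and $r\in[\delta,1]$, let $A=|g(x)|+r|\nabla g(x)|$. Apply (5) to the Taylor polynomial of $g$ at $x$, whose remainder is at most $r^2/2$. This gives
$$\kappa A\ge r^2\quad\Longrightarrow\quad\langle g^2\mathbf 1_{D(x,r)}\rangle\ge(\kappa A/2)^2r^n.\tag{13}$$
For $|x|\ge\kappa$ and $r=\kappa/2$ we also have
$$\langle g^2\mathbf 1_{D(x,r)}\rangle\le-\Lambda(\chi_xg)\le\|\nabla^2(\chi_xg)\|_\infty\le C(1+A).$$
Together these imply $A\le C$. Taylor's formula at $x'$ covers $|x|<\kappa$. Thus $\ell\le\lambda_0$ on $X$, with $\lambda_0=\lambda_0(n,\kappa)\ge1$. Now (10) follows from (6) and (7).

*Step 2: $\ell$ falls to order $\delta$ within a bounded distance.* Let $H(\lambda,s)$ be the statement
$$y\in X,\ \ \ell(y)>\lambda\quad\Longrightarrow\quad|y|+4\ell(y)\le s.$$
By Step 1, $H(\lambda_0,0)$ holds. By Lemma 4, $H(\lambda,s)$ implies $\ell(z)\le5\lambda$ for all $z\in\mathbb R^n$ with $|z|\ge s$.

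Put $\nu=\kappa/(4\lambda_0)$. Assume $H(\lambda,s)$, where $\lambda\le\lambda_0$ and $r=\nu\lambda\ge\delta$. Take $y\in X$ with $\lambda/2<\ell(y)\le\lambda$. Since $r\le\kappa\lambda/4$, at $y$ we have $A\ge r\lambda/2$ and $\kappa A\ge2r^2$. So (13) gives $\langle g^2\mathbf 1_{D(y,r)}\rangle\ge r^{n+4}$. Proposition 1, with $5\lambda$ in place of $\lambda$ and $u=0$, yields
$$\cosh\frac{(|y|-r-s)_+}{25\lambda}\le1+r^{-n-4}.$$
Therefore $H(\lambda/2,s')$ holds with
$$s'=s+5\lambda+25\lambda\log\big(4(\nu\lambda)^{-n-4}\big).$$
Over $\lambda=2^{-j}\lambda_0$, $j\ge0$, these increments have a finite sum $S=S(n,\kappa)$. Iterating until $\nu\lambda<\delta$ proves $H(\delta/\nu,S)$. Consequently
$$\ell(z)\le5\delta/\nu\qquad\text{for }|z|\ge S.\tag{14}$$

*Step 3: the tail.* Apply Proposition 1 using (14). For $R\ge C$, we have $\psi-1\ge e^{cR/\delta}$ on $\{|x|\ge R/2\}$. With $u=0$ and (6), this proves (11).

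For (12), put $w_t^{\rm out}=(1-\chi(x_t/R))w_t^*$. Let $f\in\mathcal F_0$, or let $f=a+b^Tx$ with $|a|+|b|\le1$. Then $u=(1-\chi(\cdot/R))f$ vanishes on $D(0,R/2)$ and has $\|\nabla^2u\|\le C$. Applying (9) to a multiple of $u$ gives
$$\Big|\sum w_t^{\rm out}f(x_t)\Big|\le\zeta:=CB_*e^{-cR/\delta}.$$
Take $v$ from Lemma 2 for $T(P)=\sum w_t^{\rm out}P(x_t)$. Then $w=w^*-w^{\rm out}+v$ lies in $\mathcal W$ and vanishes for $|x_t|\ge R$. Moreover,
$$B(w)\le B_*+\zeta+\zeta/(2\kappa),\qquad\sigma|w|\le\sigma|w^*|+\zeta/\kappa.$$
After adjusting the constants, this is (12). □

### 4.2 Are the remote weights exactly zero?

The answer depends on the fine structure of the design.

**Theorem 2.** *Let $n=1$. There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $N$.*

*(a) Fix $\sigma$ and $Q=L>0$. Let $\varphi(t)=\frac{t-1}{N-1}-\frac12$ and $|\varphi^*|\le\frac12$. Then*
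$$w_t^*=0\qquad\text{whenever }|\varphi(t)-\varphi^*|\ge C\big(\sigma^2/(L^2N)\big)^{1/5}.$$

*(b) Let $Q=1$, $\varphi^*=0$ and $\varphi(t)=N^{-1}\sum_{j=1}^t(2-j/N)$. For some $\sigma=\sigma_N\in[1,C]$,*
$$N^{-2t}\le|w_t^*|\le e^{-ct}\qquad\text{whenever }CN^{4/5}\le t\le N.$$

*Remark 3.* In (b) all gaps lie between $1/N$ and $2/N$, and $|x_t|/\delta$ is of order $t$. So the exponent in (11) cannot be improved by more than a factor of order $\log N$.

*Proof.* Rescale so that the gaps $d_k=x_k-x_{k-1}$ equal 1 in (a) and $2-k/N$ in (b). Lemma 1 applies with $\kappa=1/8$, $\rho=1/16$ and $\delta=8$. In these units $\sigma$ has order $N^2$, and $h=(16\sigma^2)^{1/5}$ has order $N^{4/5}$. Put
$$a_k=g(x_k),\qquad M(x)=\sum_t a_t(x_t-x)_+\quad(x\ge0),\qquad m_k=M(x_k).$$
By (11), $a_k$ and $m_k$ are uniformly smaller than any fixed power of $1/N$ for $x_k\ge Ch$.

By Taylor's formula, the positive half-line contributes $-B_*\sigma^{-2}\int_0^\infty Mf''$ to the expression maximized in (2). Since $g$ is a maximizer,
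$$g''=-\operatorname{sgn}M\quad\text{a.e. where }M\ne0.\tag{15}$$
Write $\Delta_kz=(z_{k+1}-z_k)/d_{k+1}-(z_k-z_{k-1})/d_k$, and let $U_k$ be the hat function on $[x_{k-1},x_{k+1}]$ with $U_k(x_k)=1$. For $1<k<N$ with $x_{k-1}\ge0$,
$$a_k=\Delta_km,\qquad\Delta_ka=\int g''U_k.\tag{16}$$
Also $m_N=0$ and $a_N=m_{N-1}/d_N$. These relations are invariant under a common change of sign of $g$ and $M$.

(a) Let $k$ be the last index with $a_k\ne0$, say $a_k>0$. Suppose $x_k\ge Ch+3$. Then $|\Delta_{k-1}a|$ and $|\Delta_{k-2}a|$ are below $1/2$. We have $m_k=0$ and $m_{k-1}=a_k>0$. If $m_{k-2}\ge0$, then (15) and (16) give $\Delta_{k-1}a=-1$, which is impossible.

So $m_{k-2}=a_{k-1}+2a_k<0$, and $M$ vanishes at $x_{k-2}+\tau$ for some $\tau\in(0,1)$. Then $\Delta_{k-1}a=\tau^2-1<0$. It follows successively that $a_{k-1}<0$, that $a_{k-2}<0$, and that $m_{k-3}=a_{k-2}+2m_{k-2}-a_k<0$. Hence $\Delta_{k-2}a=1-(1-\tau)^2$, and $\Delta_{k-2}a-\Delta_{k-1}a\ge1$. This is again impossible. The left side is symmetric.

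(b) The upper bound follows from (10) and (11). For the lower bound, put $\eta=1/(64N)$. Let $k_*$ be the last index with $|m_k|>\eta$, and let $Z$ count the sign changes of $m_1,\dots,m_{k_*}$. We first show that
$$ch\le k_*-Z\le k_*\le Ch.\tag{17}$$
The last inequality follows from the decay of $m_k$. Taking $f=h^2\gamma_0(\cdot/h)$ in (7) gives $g(0)^2\ge W_*\ge h^4/33$, while $|g'(0)|\le Ch$ by Step 1 above. Thus $a_k>1$ for $k\le k_1=\lfloor c'h\rfloor$, with $c'>0$ absolute. By (16), $k_*$ exists and $k_*\ge k_1-1$. Further, $M$ is convex on $[0,x_{k_1}]$, and $m_1=-x_1\sum a_t<0$. So $m_1,\dots,m_{k_1}$ has at most one sign change, and $k_*-Z\ge k_1-2$. This proves (17).

Next, $V=gM'-g'M$ has derivative $|M|$ between the nodes, jumps by $a_k^2$ at $x_k$, and vanishes beyond $x_N$. Hence $V(x\pm)<0$ for $0<x\le x_{k_*}$. If $m_k=0$ with $1<k<k_*$, the two slopes of $M$ at $x_k$ therefore have the same strict sign, so $m_{k-1}m_{k+1}<0$. Small perturbations of $m_1,\dots,m_{k_*}$ thus preserve the number of sign changes.

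The minimizer $w^*$, and hence each $m_k$, depends continuously on $\sigma$. By (17), $k_*-Z$ is not constant for $\sigma\in[N^2,C_0N^2]$ if the absolute constant $C_0$ is large. Choose a $\sigma$ at which it is not locally constant, and let $j$ be the last index with $|m_j|\ge\eta$. Then $ch\le j\le Ch$.

If $j=k_*$, both $k_*$ and $Z$ are locally constant. If $j=k_*+1$ and $m_{j-1}m_j<0$, they can only increase by one together. Both cases are excluded. After a change of sign, therefore,
$$m_j=\eta,\qquad m_{j-1}\ge-\eta,\qquad|m_k|\le\eta\quad(k>j).$$
With $\varepsilon=4\eta$, this gives $a_j\ge-\varepsilon$ and $|a_k|\le\varepsilon$ for $k>j$.

Let $k=j+1$, and let $\tau$ be the fraction of $(x_{k-1},x_k)$ on which $M>0$. By (15) and (16),
$$-\frac1{4N}=-4\varepsilon\le\Delta_ka\le d_k(1-\tau^2)-\frac{d_k-d_{k+1}}2\le4(1-\tau)-\frac1{2N}.$$
So $1-\tau\ge\varepsilon$, and $m_k\le-\varepsilon m_{k-1}$. The argument repeats, with alternating signs, up to $k=N-1$. Consequently
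$$|a_k|\ge|m_{k-1}|/2\ge\eta\,\varepsilon^{k-1-j}/2\qquad(j<k\le N).$$
Finally $w_k^*=a_k/\sum a_t$, and $|\sum a_t|\le CNh^2\le N^3$. Since $j\ge ch$, we obtain $|w_k^*|\ge\varepsilon^k\ge N^{-2k}$. □

### 4.3 Asymptotic Behavior

Let $\Gamma\subset\mathbb R^n$ be a closed convex cone with nonempty interior. It describes the regressor domain near the target, with $\Gamma=\mathbb R^n$ at an interior point. Fix $\sigma$, put $r_N=N^{-1/(n+4)}$, and consider records with the following property.

**(A)** The regressors lie in $\Gamma$. For large $N$, (5) holds with fixed $\kappa$, with $\rho=\rho_0N$, and with $\delta=o(r_N)$. For some $p>0$ and every continuous, compactly supported $u$,
$$\frac1{Nr_N^n}\sum_tu(x_t/r_N)\to p\int_\Gamma u.$$

Example 1 verifies (A) for random designs. Define
$$I=\inf\Big\{\int_\Gamma f^2:\ f\in\mathcal F,\ f(0)=1\Big\},\qquad h_N=\Big(\frac{4\sigma^2}{nIpN}\Big)^{1/(n+4)}.\tag{18}$$

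**Theorem 3.** *The infimum $I$ is positive. It is attained by a compactly supported function $\gamma$, which is unique on $\Gamma$. Put $K=4\gamma/((n+4)I)$. Under (A),*
$$\max_t\big|Nph_N^nw_t^*-K(x_t/h_N)\big|\to0,\qquad \frac{W_*}{h_N^4}\to\frac n{n+4}.$$

*Remark 4.* For $\Gamma=\mathbb R^n$, uniqueness makes $\gamma$ radial.

*Proof.* For $x\in\Gamma$, the set $x+(\Gamma\cap D(0,r))$ lies in $\Gamma$. Equivalence of norms on affine functions gives, for $f\in\mathcal F$,
$$\|f\|_{L^2(\Gamma)}\ge r^{n/2}\big(c|f(x)|+cr|\nabla f(x)|-Cr^2\big).$$
Hence $I>0$, and $\ell_f$ is bounded on $\Gamma$ whenever $f\in L^2(\Gamma)$. Also $I<\infty$ by (1). Put
$$J_\infty(f)=\frac{f(0)^2}{1+\frac4{nI}\int_\Gamma f^2}.$$
By rescaling, the infimum of $\int_\Gamma f^2$ subject to $f(0)=b>0$ is $b^{(n+4)/2}I$. So $\sup_{\mathcal F}J_\infty=n/(n+4)$, and a function with $f(0)\ge0$ attains this value exactly when it solves (18).

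The supremum is unchanged if $f$ is required to have compact support. Indeed, for $f\in\mathcal F\cap L^2(\Gamma)$, Lemma 4 with $E=\Gamma$ gives an $\tilde f$ with bounded values and gradient. Then $\chi(\cdot/R)\tilde f/(1+C/R)$ lies in $\mathcal F$, and its $J_\infty$ value tends to $J_\infty(f)$ as $R\to\infty$.

Now assume (A) and rescale by $h_N$. Then $h$ is constant, $\delta\to0$, and $\langle u\rangle\to\frac4{nI}\int_\Gamma u$ for continuous, compactly supported $u$. Let $g_N$ be the least favourable functions. By Step 1 of Theorem 1, (14) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging uniformly on $\mathbb R^n$ to a compactly supported $\gamma\in\mathcal F$ with $\gamma(0)\ge0$.

By (11), the contribution to $\langle g_N^2\rangle$ from outside a fixed ball tends to zero. Thus $J(g_N)\to J_\infty(\gamma)$ along the subsequence. Passing to the limit in (7) gives $J_\infty(\gamma)\ge J_\infty(f)$ for all compactly supported $f\in\mathcal F$. So $\gamma$ solves (18). Strict convexity makes it unique on $\Gamma$, and the whole sequence converges uniformly there.

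By (6) and (7), the rescaled $B_*$ and $W_*$ both tend to $n/(n+4)$. The rescaled noise variance is $nIpNh_N^n/4$, so (6) gives the limit of the weights. The claims about $\gamma$ hold for every $\Gamma$, since Example 1 with $\Omega=\Gamma\cap D(0,1)$ supplies records satisfying (A). □

### 4.4 How much is lost by using the upper bound?

For $n=1$ the loss is known to be small (Zhao, 1997; Roll et al., 2004, Section 8). This does not persist in high dimension. Let $q(x)=(1-|x|^2/2)_+$ be the spherical Epanechnikov profile (cf. Fan et al., 1997), and put $\bar I=\int q^2$.

**Theorem 4.** *Under (A) with $\Gamma=\mathbb R^n$,*
$$\frac{W(\bar w)}{W_*}\to\Theta_n:=(I/\bar I)^{4/(n+4)},$$
*where*
$$\frac{8\cdot2^{n/2}}{(n+2)(n+4)}\le\frac I{\bar I}\le\frac{12\cdot2^{n/2}}{(n+1)(n+3)}.\tag{19}$$
*Moreover, $1<\Theta_n<4$, and $\Theta_n\to4$ as $n\to\infty$.*

*Remark 5.* The numerator is the true worst-case MSE of $\bar w$. The loss thus lies in the estimator itself, and not only in its error bound.

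*Proof.* Define $\bar h_N$ as in (18), with $\bar I$ in place of $I$, and rescale by $\bar h_N$. Since $\int q=(n+4)\bar I/4$ and $q|x|^2/2=q-q^2$,
$$\langle q^2\rangle\to\frac4n,\qquad\langle q\rangle\to\frac{n+4}n,\qquad\langle q|x|^2/2\rangle\to1,\qquad\langle qx\rangle\to0.$$
Take the weights $q(x_t)/(\sigma^2\langle q\rangle)$ and correct their first moment by Lemma 2. This shows that $\overline W(\bar w)\le n/(n+4)+o(1)$.

Let $B_\pm=\frac12\sum(\pm\bar w_t)_+|x_t|^2$. From $\sum\bar w_t=1$ and $0\le1-q\le|x|^2/2$ we get $1\le\sigma|\bar w|\langle q^2\rangle^{1/2}+B_+$. Hence
$$B_+^2+\sigma^2|\bar w|^2\ge\frac1{1+\langle q^2\rangle}\to\frac n{n+4}.$$
As $\overline W(\bar w)=(B_++B_-)^2+\sigma^2|\bar w|^2$, it follows that $B_-\to0$. The function $-|x|^2/2\in\mathcal F$ shows that $B(\bar w)\ge B_+-B_-$. So $W(\bar w)\to n/(n+4)$, and by Theorem 3 the ratio tends to $(\bar h_N/h_N)^4=\Theta_n$.

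Let $\omega$ be the area of the unit sphere. Then $\bar I=8\omega2^{n/2}/(n(n+2)(n+4))$. Since $0\le\gamma_0\le(2-|x|)_+^2/2$,
$$I\le\frac\omega4\int_0^2(2-r)^4r^{n-1}dr=\frac{96\,\omega\,2^n}{n(n+1)(n+2)(n+3)(n+4)}.$$
This is the upper bound in (19).

Since $\gamma$ is radial, $\nabla\gamma(0)=0$. Condition (8) for the pair $0,x$ gives $\gamma-\frac12x^T\nabla\gamma\ge1-|x|^2/4$. Multiply by $(1-|x|^2/4)_+$, integrate by parts, and use Cauchy–Schwarz:
$$\frac{8\,\omega\,2^n}{n(n+2)(n+4)}\le\int_{|x|<2}\gamma(x)\,\frac{n+2-(n+4)|x|^2/4}2\,dx\le\Big(\frac{I\,\omega\,2^n}n\Big)^{1/2}.$$
This is the lower bound. From (19), $\Theta_n<4$ and $\Theta_n\to4$. Finally $\gamma\ge1-|x|^2/2$, so $I\ge\bar I$. Equality would force $\gamma=q$, which is not differentiable. □

### 4.5 Other Degrees of Smoothness

The argument also settles the question of Rohde (2011). Let $\beta>1$, let $k$ be the largest integer strictly below $\beta$, and let $T_yf$ be the Taylor polynomial of degree $k$ at $y$. Put
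$$\mathcal H_\beta=\{f\in C^k(\mathbb R^n):\ |f(x)-T_yf(x)|\le|x-y|^\beta\ \text{ for all }x,y\}.$$
There is a unique minimizer $\gamma$ of $\int f^2$ over $f\in\mathcal H_\beta$ with $f(0)=1$ (Rohde, 2011, Section 3.1). The next result is due to Leonov (1997) in the scalar setting.

**Theorem 5.** *For every $n\ge1$ and $\beta>1$, the minimizer $\gamma$ has compact support.*

*Proof.* Now let $\ell(y)=\max_{|\alpha|\le k}|\partial^\alpha\gamma(y)|^{1/(\beta-|\alpha|)}$. For $0<r\le\ell(y)$, the $L^2(D(y,r))$ norm of $T_y\gamma$ is at least $cr^{\beta+n/2}(\ell(y)/r)^{\beta-k}$, by equivalence of norms. That of the remainder is at most $Cr^{\beta+n/2}$. So, for a small $c_0$,
$$\int_{D(y,r)}\gamma^2\ge r^{2\beta+n}\qquad\text{if }r\le c_0\ell(y).\tag{20}$$
In particular $\lambda_0=\sup\ell$ is finite.

We choose a large $A$ and then a small $\theta$, both depending only on $n$ and $\beta$. Let $H(\lambda,s)$ now mean that $\ell(y)>\lambda$ implies $|y|+A\ell(y)\le s$, and assume this for some $s\ge0$. For $R>2$, take a smooth $\Phi$ that vanishes on $(-\infty,1]$ and is constant on $[R+1,\infty)$, with $0\le\Phi'\le1$ and $\Phi'=1$ on $[2,R]$. Its derivatives can be bounded independently of $R$. Put
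$$\psi(x)=\exp\Phi\big(\theta(|x|-s)/\lambda\big).$$
On each ball $D(y,A\ell(y))$ with $\ell(y)>0$, $\psi$ varies by a factor at most 2, and $|\partial^\alpha\psi|\le C\theta\ell(y)^{-|\alpha|}\psi$ for $1\le|\alpha|\le k+1$. Indeed, either $\ell(y)\le\lambda$, or $\psi=1$ on the ball.

We claim that $(1-\varepsilon\psi)\gamma\in\mathcal H_\beta$ for small $\varepsilon>0$. With $P=T_y\gamma$ and $d=|x-y|$, its Taylor remainder is
$$(1-\varepsilon\psi(x))(\gamma(x)-P(x))-\varepsilon E,\qquad E=\psi(x)P(x)-T_y(\psi P)(x).$$
This is at most $d^\beta$ in modulus whenever $|E|\le\psi(x)d^\beta$. There are three cases.

- Let $d<A\ell(y)$. Every Leibniz term in a derivative of order $k+1$ of $\psi P$ differentiates $\psi$. Hence $|E|\le C_A\theta\psi(x)\ell(y)^{\beta-k-1}d^{k+1}\le\psi(x)d^\beta$ for small $\theta$.
- Let $A\ell(y)\le d<A\ell(x)$. Termwise estimation, using only $d\ge A\ell(y)$, gives
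$$|P(x)|\le CA^{k-\beta}d^\beta,\qquad|E|\le CA^{k-\beta}(\psi(x)+\psi(y))d^\beta.\tag{21}$$
 As $\psi(y)\le2\psi(x)$, this suffices for large $A$.
- Let $d\ge A\max\{\ell(x),\ell(y)\}$. Then (21) holds and $|\gamma(x)|\le A^{-\beta}d^\beta$, so $|\gamma(x)-P(x)|\le d^\beta/2$. Since $\psi$ is bounded, $\varepsilon|E|\le d^\beta/2$ for small $\varepsilon$, uniformly in $x,y$.

This proves the claim. The perturbed function equals $1-\varepsilon$ at the origin, so minimality and scaling give
$$\int(1-\varepsilon\psi)^2\gamma^2\ge(1-\varepsilon)^{2+n/\beta}\int\gamma^2.$$
Differentiating at $\varepsilon=0$ and letting $R\to\infty$ yields $\int e^{\theta(|x|-s)/\lambda}\gamma^2\le C$. Apply (20) with $r=c_0\lambda/2$ at points where $\lambda/2<\ell\le\lambda$. We obtain $H(\lambda/2,\ s+C\lambda(1+|\log\lambda|))$. Starting from $H(\lambda_0,0)$, the increments are summable. Hence $\ell=0$ outside a ball. □

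## 5 Examples

**Example 1.** Let $\Omega\ni0$ be compact and convex with nonempty interior. Let the $x_t$ be i.i.d. on $\Omega$, with a density that is bounded away from zero and is continuous at 0 relative to $\Omega$, with value $p$. Then (A) holds almost surely, with $\Gamma$ the closure of $\bigcup_{s>0}s\Omega$ and $\delta=C(\log N/N)^{1/n}$.

To see this, use a grid of cubes of side $(C'\log N/N)^{1/n}$, with $C'$ large. By Chernoff's bound and the Borel–Cantelli lemma, eventually every cube inside $\Omega$ contains at least half its expected count. Lemma 1 then gives (5). The sums in (A) converge in expectation, because $\Omega/r_N$ increases to $\Gamma$ up to a null set. Since $Nr_N^n=N^{4/(n+4)}$, Bernstein's inequality gives almost sure convergence for a countable dense family of $u$, and hence for all $u$.

By (12), keeping only the $O(N^{4/(n+4)})$ nearest observations therefore increases the min-max MSE by a factor at most
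$$1+\exp\big(-cN^{4/(n(n+4))}(\log N)^{-1/n}\big).$$

**Example 2.** The bounds (19) give $1.57<\Theta_{20}<1.72$ and $2.14<\Theta_{40}<2.25$. With 40 regressor components, the exact criterion thus more than halves the limiting worst-case MSE. These are limits as $N\to\infty$ for fixed $n$, and they may require very long records.

## 6 Conclusions

Two conclusions can be drawn:

- Locality is a property of the min-max criterion itself. It holds for finite records in any dimension, up to an exponentially small tail that cannot in general be removed.
- The upper bound, although nearly harmless for scalar regressors, costs a factor approaching 4 in high dimension.

Unlike the closed form for $\bar w$, Theorem 1 needs local excitation, and its constants have not been optimized. Whether the remote weights vanish exactly on multivariate regular grids is left open. The statements about the weights are deterministic and apply to any record that satisfies their hypotheses. When the regressors contain past outputs, however, $W$ is no longer the conditional MSE, and the risk requires a separate analysis.
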